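\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{On Memory, Periodicity and Leaders in Heterogeneous Hegselmann--Krause Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the heterogeneous Hegselmann--Krause model, each of $n$ agents averages the opinions within its own confidence bound. Trajectories need not converge, and their topology need not become constant. We show that the long run is nevertheless organized by the closed-minded agents, those in a clique that listens to nobody outside it. Along every trajectory, in every dimension and norm, there are only $O(\kappa n^3)$ past steps at which the other agents carry half of the weight of a present opinion, where $\kappa$ is the ratio of the largest bound to the smallest. From this estimate we characterize periodic behavior. For the Euclidean norm, all bounds and almost all initial opinions, the topology is eventually periodic and the opinions approach a cycle or an equilibrium if and only if no agent is closed-minded for arbitrarily long finite spells. Under constant topology, the slowest leader group has relaxation time $O(\kappa n^3)$, and this order is attained when $3\le\kappa\le2^{n/64}$. Finally, we exhibit an open set of data with eventually constant topology on which opinions converge in an oscillating manner, at a rate different from that of their leader.
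\end{abstract}

\section{Introduction}
``Paradoxically, interaction can then act as a memory recovery device and thus delay the onset of periodicity'' \cite{Cha}. Chazelle's remark concerns an individual who leaves a discussion and later returns with an old opinion. People who keep averaging lose track of where they started, while people who stop listening do not. This paper makes that distinction quantitative for the model of Hegselmann and Krause (HK) \cite{HK}, in which an agent listens only to opinions close to its own.

With equal confidence bounds, an HK system freezes in $O(n^3)$ steps on the line \cite{BBCN,MT}, which is optimal \cite{cubic}, and in $O(n^4)$ steps in Euclidean space \cite{Mar}. Much less is known about the heterogeneous (htHK) model \cite{Lor}. Its extreme opinions on the line freeze \cite{Su}, and it converges if every bound is zero or one \cite{CW}. Etesami and Ba\c{s}ar obtain termination when no agent is ever silent for long \cite{EB}. Mirtabatabaei and Bullo \cite{MB11,MB12} proposed a general program. They divided the agents into closed-, moderate- and open-minded ones, conjectured that the topology is eventually constant, and described the ensuing convergence through leader groups. Hegarty, Ognissanti and Wedin \cite{HOW1} refuted the conjecture and the description by leaders, and suggested that the latter might survive for generic data. Etesami and Touri \cite{ET} then found a cycle of period ten, and further cycles followed \cite{HOW2,PZ}. Periodic topology is therefore the natural substitute for constant topology. Chazelle \cite{Cha} proves almost sure asymptotic periodicity for a large class of systems. For directed networks, however, he changes the dynamics by a timeout that keeps long-absent edges from returning.

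We study the unmodified model and show that the classification of \cite{MB11} remains decisive when the conjecture fails. (1) For every trajectory, we bound how long the influence on an opinion can remain with agents who are not closed-minded. The bound is $O(\kappa n^3)$ in any dimension and norm, although averaging over arbitrary changing graphs has no polynomial time scale \cite{OT}. (2) For the Euclidean norm and almost all initial opinions, we prove that the only obstruction to eventual periodicity is an agent who is closed-minded for longer and longer spells and reopens after each. (3) We determine the worst relaxation time of a leader group under constant topology, up to an absolute constant, for $3\le\kappa\le2^{n/64}$. (4) We show that eventual monotonicity under constant topology fails on an open set of data, which answers the suggestion of \cite{HOW1} negatively.

The main new tool is a potential function built from the expected distance between two independent random walks that run backward in time. Backward weights combined with convex functions are a standard device for products of stochastic matrices, see \cite{TN}. To pass from contraction to generic periodicity we count itineraries, following the strategy of \cite{Cha} and of the literature on piecewise contractions \cite{NPR,Gai,GP}. Our maps are singular and contract only along admissible itineraries, so we give that argument in full.

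Section~\ref{model} sets up the model and the classification. Section~\ref{results} states and discusses the results, and Section~\ref{conclusion} lists open questions. The longer proofs are in the Appendix.

\section{Heterogeneous HK Model}\label{model}
There are $n\ge2$ agents with opinions in $\real^d$. The norm $\|\cdot\|$ on $\real^d$ is arbitrary unless we say otherwise. Each ordered pair $i\ne j$ has a bound $r_{ij}>0$. In the \emph{proximity digraph} $G(y)$ of an opinion vector $y$, the out-neighbors of $i$ are
$$\N_i(y)=\{i\}\cup\{j\neq i:\|y_i-y_j\|\le r_{ij}\}.$$
Writing $\N_i(t)=\N_i(x(t))$, a \emph{trajectory} obeys
\begin{equation}\label{system}
x_i(t+1)=\frac1{|\N_i(t)|}\sum_{j\in\N_i(t)}x_j(t).
\end{equation}
We abbreviate this as $x(t+1)=A(t)x(t)$, with $A(t)$ row stochastic. The htHK model of \cite{MB11} has $d=1$ and $r_{ij}=r_i$. The bounded influence model of \cite{MB12} has $r_{ij}=r_j$.

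Let $\kappa=r_{\max}/r_{\min}$, and let $D$ be the diameter of the initial opinions. Opinion vectors are measured by $\max_i\|y_i\|$, and matrices by their largest absolute row sum. The \emph{margin} of $y$ is
$$\min_{i\ne j}\big|\,\|y_i-y_j\|-r_{ij}\big|,$$
a scalar version of the equi-topology distances of \cite{MB11,MB12}. A vector of margin zero is called a \emph{tie}.

\subsection{Closed-Minded Agents and Their Spells}
Following \cite{MB11}, a strongly connected component of $G(y)$ without outgoing edges is \emph{closed-minded} if it is complete, and \emph{moderate-minded} otherwise. The remaining components are \emph{open-minded}. Thus agent $i$ is closed-minded at time $t$ exactly when $\N_j(t)=\N_i(t)$ for all $j\in\N_i(t)$. Let $\C(t)$ be the set of such agents.

\begin{mydef}[Spells and permanent agents]
A \emph{spell} of agent $i$ is a maximal interval of times $t$ with $i\in\C(t)$, provided this interval is finite. An agent is \emph{permanent} if it belongs to $\C(t)$ for all large $t$.
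\end{mydef}

\begin{lemma}[Nesting]\label{nest}
If $i\in\C(t)\cap\C(t+1)$, then $\N_i(t)\subseteq\N_i(t+1)$. From some time on, the permanent agents have constant opinions and listen only to permanent agents.
\end{lemma}
\begin{proof}
The members of $\N_i(t)$ all share the opinion of $i$ at time $t+1$, which gives the inclusion. Hence the component of a permanent agent is eventually a fixed set. Its members are permanent, and after one more step they do not move.
\end{proof}

\subsection{Influence Weights}
Fix an agent $i$ and a time $T$. For $0\le t\le T$, let $w(t)$ be row $i$ of $A(T-1)\cdots A(t)$, the empty product being the identity. Then $x_i(T)=\sum_jw_j(t)x_j(t)$.

\begin{mydef}[Open weight]
The \emph{open weight} of $x_i(T)$ at step $t<T$ is
$$p(t)=\sum_{j\notin\C(t)}w_j(t+1).$$
\end{mydef}
It is the share of $x_i(T)$ that comes from opinions formed at step $t$ by agents who were not closed-minded.

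\section{Long-Run Behavior of htHK Systems}\label{results}
Let $\Lambda$ be a positive integer with $\Lambda\ge\min\{\kappa(n-1),D/r_{\min}\}$. For integers $B\ge0$ put
$$K=400\,n^2\Lambda,\qquad T_B=16K(B+1)^2.$$
Section~\ref{secmem} holds for any such $\Lambda$. Elsewhere we take $\Lambda=\lceil\kappa(n-1)\rceil$, so that $K\le400\,\kappa n^3$.

\subsection{Loss of Memory}\label{secmem}
The first theorem assumes nothing about the trajectory.

\begin{theorem}[Bound on the open weight]\label{memory}
For every trajectory of \eqref{system}, every $i$ and $T$, and every $\eta\in(0,1]$,
$$\#\{t<T:\ p(t)\ge\eta\}\le K/\eta^2.$$
\end{theorem}

For example, a trajectory can lack a closed-minded component at no more than $K$ times in total, since $p(t)=1$ at each such time.

Given a set $F$ of agents, let $\Theta(t)$ be $A(t)$ with the rows and columns of $F$ deleted, and let $\Theta(t,s)=\Theta(t-1)\cdots\Theta(s)$.

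\begin{corollary}[Forgetting]\label{forget}
Consider any trajectory.
\begin{enumerate}
\item If no agent outside $F$ is closed-minded at $B+1$ consecutive times of $[s,t)$, then $\|\Theta(t,s)\|\le2\cdot2^{-(t-s)/T_B}$.
\item If $F$ is the set of permanent agents, then $\Theta(t,s)\to0$ as $t\to\infty$, for every $s$.
\end{enumerate}
\end{corollary}

By part (ii) and Lemma~\ref{nest}, permanent agents always exist, and all opinions approach the convex hull of their final opinions. This extends the freezing of the extreme opinions on the line \cite{Su}. By part (i) with $B=0$, as long as $\C(t)$ does not change, the weight left on the other agents halves every $16K$ steps, however the topology switches.

\begin{corollary}[Equal bounds]\label{homog}
Suppose that all bounds are equal and that no closed-minded agent ever ceases to be closed-minded. Then $x(t)$ is constant for $t\ge400n^3$, in any dimension and norm.
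\end{corollary}

On the line the second hypothesis is automatic, so we recover the optimal order of \cite{BBCN,MT,cubic}. In higher dimension it is a real restriction, and the corollary says that only reopening can make freezing slower than cubic.

\subsection{Bounded Spells and Periodic Topology}
If the topology is eventually periodic, the spells are clearly bounded. Our main theorem says that this necessary condition is almost always sufficient.

\begin{theorem}[Characterization of periodic behavior]\label{periodic}
Let the norm be Euclidean, and fix the bounds $r$ and the vector $x(0)$. There is a set $E\subset(0,\infty)$ of Hausdorff dimension zero such that, for $\theta\notin E$, the following are equivalent for the trajectory from $x(0)$ with bounds $\theta r$:
\begin{enumerate}
\item the spells have bounded length;
\item $G(x(t))$ is eventually periodic;
\item $x(t)-z(t)\to0$ for some periodic sequence $z$;
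\item there is a periodic trajectory $z$ without ties such that $G(x(t))=G(z(t))$ for large $t$, and $x(t)-z(t)\to0$ exponentially.
\end{enumerate}
If the spells have length at most $B$, the error in (iv) is $O(2^{-t/T_B})$. For every fixed $r$, the same conclusions hold with $\theta=1$ for Lebesgue almost every $x(0)$.
\end{theorem}

\begin{remark}[Interpretation]
The program of \cite{MB11} was to show that each trajectory enters an invariant neighborhood of an equilibrium. Statement (iv) is the periodic form of that goal, and equilibria are the case of period one. Indeed, averaging does not increase distances between opinion vectors. So a trajectory that comes closer to $z(t)$ than half the least margin of $z$ stays that close and copies its topology forever. Condition (i) does not restrict how long an individual edge may be absent. It holds whenever $\C(t)$ is eventually constant, as in the cycle of \cite{ET}.
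\end{remark}

\begin{remark}[Scope]
The exceptional set cannot be dropped, because the seven-agent example of \cite[Section~2]{HOW1} satisfies (iii) but not (iv). Also, the theorem is an equivalence. It does not assert that (i) holds almost surely.
\end{remark}

\subsection{Leaders under Constant Topology}
Suppose that the topology is constant from some time on, and let $\Theta$ be the update matrix with the closed-minded agents deleted. The \emph{leader} of an open-minded component is an open-minded component, reachable from it, whose block of $\Theta$ has the largest spectral radius \cite{MB11}. The slowest leader thus has relaxation time $1/(1-\rho(\Theta))$, where $\rho$ denotes spectral radius.

\begin{theorem}[The slowest leader]\label{leader}
\leavevmode
\begin{enumerate}
\item If the topology of a trajectory is eventually constant, then
$$1-\rho(\Theta)\ge\frac1{12800\,\kappa n^3}.$$
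\item If $3\le\kappa\le2^{n/64}$, there is a scalar htHK system with $n$ agents and $r_{\max}/r_{\min}\le\kappa$ that has an equilibrium of positive margin with
$$1-\rho(\Theta)\le\frac{324}{\kappa n^3}.$$
For a nonempty open set of initial vectors, the topology stays equal to that of the equilibrium, and the distance to the limit is at least a positive multiple of $(1-324/(\kappa n^3))^t$.
\end{enumerate}
\end{theorem}

Part (i) is deduced from Theorem~\ref{memory}, so the order $\kappa n^3$ in that theorem is optimal in the same range.

A leader limits how slowly its followers can converge. It was asserted in \cite{MB11} and \cite[Theorem~6.4]{MB12} that it also determines their exact rate: the ratio of successive deviations of an opinion from its limit should tend to the spectral radius of the leader. Convergence would then be eventually monotone. The counterexamples in \cite{HOW1} start exactly on a non-principal eigenvector, which left the generic case open. However, one averaging step can itself create the exact relations that are needed.

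\begin{proposition}[Robust oscillating convergence]\label{osc}
For some $n$ there is a nonempty open set of data $(x(0),r)\in\real^n\times\real^n_{>0}$ for the scalar htHK model with the following property. The topology is constant for $t\ge4$, and some open-minded agents have nonzero deviations from their limits that are multiplied by $-1/403$ at every step $t\ge4$.
\end{proposition}

\section{Conclusion}\label{conclusion}
In an htHK system, long-term memory resides with closed-minded agents. When spells are bounded, influence passes to the permanent agents on a polynomial time scale. For the Euclidean norm and almost all initial opinions, this is exactly the case in which the system settles into an equilibrium or a cycle. We have not determined how large the set of data with unbounded spells is, nor the best dependence of $T_B$ on $B$. It would also be interesting to know whether Corollary~\ref{homog} holds in Euclidean space when closed-minded agents are allowed to reopen.

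\appendix
The \emph{backward walk} from $(i,T)$ is the Markov chain with $I_T=i$ in which, given $I_{t+1}=j$, the agent $I_t$ is uniform on $\N_j(t)$. The law of $I_t$ is $w(t)$, so
$$p(t)=\mathbb P\big(I_{t+1}\notin\C(t)\big).$$
By \eqref{system}, the opinion $X_t=x_{I_t}(t)$ is a martingale as $t$ decreases.

\begin{proof}[Proof of Theorem~\ref{memory}]
Rescale so that $r_{\min}=1$. Agents at distance at most $1$ then listen to each other, and agents at distance greater than $\kappa$ do not. Let $(I',X')$ be an independent copy of the walk, and put
$$g(t)=\mathbb E\|X_t-X'_t\|.$$
By Jensen's inequality, $\|X_t-X'_t\|$ is a submartingale as $t$ decreases.

\emph{1. We have $g(t)\le g(0)\le\Lambda$.}
Clearly $g(0)\le D$. Next, start from the partition of the agents into singletons, and merge two blocks whenever the convex hulls of their initial opinions are within distance $\kappa$. By induction, a block of $k$ agents has diameter at most $\kappa(k-1)$. When no merger is possible, the hulls are more than $\kappa$ apart. Each agent therefore stays in the hull of its block and never listens outside the block. Both walks stay in the block of $i$, so $g(0)\le\kappa(n-1)$.

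\emph{2. Wide agents and groups.}
Call $j$ \emph{wide} at time $t$ if some $k\in\N_j(t)$ has $\|x_k(t)-x_j(t)\|\ge1/4$, and \emph{narrow} otherwise. If $j$ is wide, the triangle inequality applied to the terms $j$ and $k$ gives
\begin{equation}\label{wide}
\frac1{|\N_j(t)|}\sum_{l\in\N_j(t)}\|x_l(t)-y\|\ge\frac1{4n}\quad\text{for all }y\in\real^d.
\end{equation}

A \emph{group} at time $t$ is a set $\N_j(t)$ with $j$ narrow. Its opinions have diameter less than $1/2$. Two narrow agents within distance $1$ are neighbors, hence within distance $1/4$, and so they have the same neighbors. Consequently the groups at a given time are disjoint, and every narrow member of a group $Q$ has neighbor set $Q$. Define the mass of $Q$ by
$$u_Q=\mathbb P(I_{t+1}\text{ is a member of $Q$ that is narrow at time }t).$$

Let $Q$ be a group at time $t$, where $1\le t<T$. Let $m_Q=|Q|$, and let $a_Q$ be the number of its members that were wide at time $t-1$. Narrow agents in different groups at time $t-1$ are more than $1$ apart, and each moves by less than $1/4$. They cannot both belong to $Q$. So if $a_Q<m_Q$, the other $m_Q-a_Q$ members of $Q$ are narrow members of a single group $Q^-$ at time $t-1$.

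The map $Q\mapsto Q^-$ is injective. Indeed, the narrow members of $Q^-$ all hold the same opinion at time $t$, so a group at time $t$ that contains one of them contains them all. Each $k\in Q$ has $w_k(t)\ge u_Q/m_Q$. Hence
\begin{equation}\label{parent}
u_{Q^-}\ge\Big(1-\frac{a_Q}{m_Q}\Big)u_Q,\qquad
m_{Q^-}\ge\Big(1-\frac{a_Q}{m_Q}\Big)m_Q .
\end{equation}

We say that $Q$ has type 1 if $a_Q\ge1$, type 2 if $a_Q=0$ and $m_{Q^-}>m_Q$, and type 3 otherwise. A group of type 3 equals $Q^-$ and all its members were narrow at time $t-1$, so it lies in $\C(t-1)$. If $I_{t+1}$ is a narrow member of such a group, then $I_t\in\C(t-1)$. Therefore
\begin{equation}\label{types}
p(t-1)\le\sum_{j\text{ wide}}w_j+\sum_{Q\text{ of type 1 or 2}}u_Q .
\end{equation}
Here and below $w_j=w_j(t+1)$, and the sums run over wide agents and groups at time $t$.

\emph{3. Growth of the distance.}
Condition on $(I_{t+1},I'_{t+1})$. In every case the distance between the walks has nonnegative expected increase over the next two backward steps. In the following two cases the distance starts at zero, and we can say more.

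If both walks are at the same wide agent, then \eqref{wide} with $y=X'_t$ gives an expected increase of at least $1/(4n)$. If both are at narrow members of $Q$, then $I_t$ is wide at time $t-1$ with probability $a_Q/m_Q$. In that event we apply \eqref{wide} at time $t-1$ with $y=X'_{t-1}$, using independence. These cases are disjoint, so
\begin{equation}\label{gain}
g(t-1)-g(t+1)\ge\frac1{4n}\Big(\sum_{j\text{ wide}}w_j^2+\sum_Q\frac{a_Q}{m_Q}u_Q^2\Big).
\end{equation}

\emph{4. The potential.}
Groups of type 2 contribute nothing to \eqref{gain}, so we add a term that records their growth. Put $\beta=\eta/(8n)$ and $\psi(u,m)=u\min\{u,\beta m\}$. For $0\le t<T$ define
$$\Psi(t)=12n\big(g(t)+g(t+1)\big)+\sum_{Q\text{ at time }t}\psi(u_Q,m_Q).$$
Then $0\le\Psi\le24n\Lambda+1/8$.

The function $\psi$ is nondecreasing in both variables, homogeneous of degree two, and at most $u^2$. Consider the difference
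$$\psi(u_{Q^-},m_{Q^-})-\psi(u_Q,m_Q),$$
where the first term is zero if $a_Q=m_Q$. By \eqref{parent}, it is at least $-2(a_Q/m_Q)u_Q^2$. In particular it is nonnegative for types 2 and 3. If $Q$ has type 2 and $u_Q>2\beta m_Q$, then $u_Q>\beta(m_Q+1)$, and the difference is at least $\beta u_Q$.

Write $v_+=\max\{v,0\}$. The injectivity of $Q\mapsto Q^-$ and \eqref{gain} now give
\begin{multline*}
\Psi(t-1)-\Psi(t)\ge\sum_{j\text{ wide}}w_j^2+\sum_{\text{type 1}}\frac{u_Q^2}{m_Q}\\
+\sum_{\text{type 2}}\beta(u_Q-2\beta m_Q)_+ .
\end{multline*}
Apply $u^2/m\ge\beta(u-2\beta m)_+$ to the first two sums, with $m=1$ in the first. There are at most $n$ wide agents, and $\sum_Qm_Q\le n$. Together with \eqref{types}, this yields
$$\Psi(t-1)-\Psi(t)\ge\beta\big(p(t-1)-4\beta n\big)_+ .$$
So $\Psi$ is nonincreasing, and it drops by at least $\eta^2/(16n)$ whenever $p(t-1)\ge\eta$. Counting the step $T-1$ separately, the number of steps with $p\ge\eta$ is at most
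$$1+16n(24n\Lambda+1/8)/\eta^2\le K/\eta^2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{forget}]
The sum $\sigma$ of row $i$ of $\Theta(t,s)$ is the probability that the walk from $(i,t)$ avoids $F$ during $[s,t]$. Theorem~\ref{memory} applies to this walk.

(i) By submultiplicativity, it suffices to prove $\sigma\le1/2$ when $t-s=T_B$. Suppose that $I_{u+1}\in\C(u)$ for $u=v,\dots,v+B$, all in $[s,t)$. The component $Q_u$ of $I_{u+1}$ at time $u$ contains both $I_{u+1}$ and $I_u$. Lemma~\ref{nest} gives $Q_v\subseteq\dots\subseteq Q_{v+B}$. So $I_v$ is closed-minded at $B+1$ consecutive times, and $I_v\in F$.

A walk that avoids $F$ therefore has $I_{u+1}\notin\C(u)$ at least once in every $B+1$ steps. By Theorem~\ref{memory}, the $k$th largest value of $p$ is at most $\sqrt{K/k}$. Hence
$$\frac{\sigma T_B}{B+1}\le\sum_{u=s}^{t-1}p(u)\le2\sqrt{KT_B},$$
which is $\sigma\le1/2$.

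(ii) Divide $[s,\infty)$ into finite intervals, in each of which every agent outside $F$ fails to be closed-minded at least once. Let $[v,v')$ be one of them, with $v'\le t$. Some $j\notin F$ has $w_j(v')\ge\sigma/n$. Let $u$ be the last time in $[v,v')$ with $j\notin\C(u)$.

The components of $j$ at times $u+1,\dots,v'-1$ are nested. The probability that the walk from $(j,v')$ descends through them and is at $j$ at time $u+1$ telescopes to $1/|\N_j(v'-1)|$, or equals $1$ if $u+1=v'$. Thus $p(u)\ge w_j(u+1)\ge\sigma/n^2$. If $[s,t)$ contains $k$ of the intervals, Theorem~\ref{memory} gives $k\sigma^2\le Kn^4$. Hence $\sigma\to0$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{homog}]
Take $\Lambda=n-1$, and start the walk at $(i,T)$ with $i\notin\C(T-1)$. The digraphs are symmetric, so $I_{t+1}\notin\C(t)$ implies $I_t\notin\C(t)$. Since $\C(t-1)\subseteq\C(t)$, induction gives $p(t)=1$ for all $t<T$. Hence $T\le K$, and all agents are closed-minded from time $K$ on.

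By Lemma~\ref{nest}, the partition into components can then only become coarser. As soon as it is the same at times $t$ and $t+1$, the vector $x(t+1)$ is an equilibrium. This happens with $t+1\le K+n\le400n^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{periodic}]
Margins and ties refer to the bounds $\theta r$. The number $T_B$ does not depend on $\theta$. The implications (iv)$\Rightarrow$(ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(iii) are immediate. We prove (iii)$\Rightarrow$(ii) and (i)$\Rightarrow$(iv).

Let $\mathbb F$ be the countable field generated by the $r_{ij}$ and the coordinates of $x(0)$. For every $\theta$ and $t$, the coordinates of $x(t)$ lie in $\mathbb F$. Let $E_0$ be the countable set of positive numbers that are algebraic over $\mathbb F$.

Fix a set $F$ of agents and points $c_j\in\mathbb F^d$ for $j\in F$. Let $Y$ be the compact set of vectors $y$ with all opinions in the initial convex hull and with $y_j=c_j$ on $F$. For a digraph $G$ containing all loops, let $f_G:Y\to Y$ replace $y_i$ by the average over its out-neighbors for each $i\notin F$. The matrices $\Theta(t,s)$ of a sequence of digraphs are defined as before.

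\emph{1. Finitely many ties.}
We claim that if $\theta\notin E_0$, $y(t+1)=f_{G_t}(y(t))$ and $\Theta(t,0)\to0$, then $y(t)$ is a tie for only finitely many $t$.

In characteristic zero, a derivation of a field extends to every field extension \cite[Ch.~VIII, \S5]{Lang}. Extending $d/d\theta$ from $\mathbb F(\theta)$, we get a derivation $\partial$ of $\real$ that vanishes on $\mathbb F$ and has $\partial\theta=1$. Apply it to each coordinate and put $v(t)=\partial y(t)$. Then $v(t)$ vanishes on $F$. Since the averaging weights are rational, its other entries evolve by $\Theta(t)$. So $v(t)\to0$.

At a tie, $\|y_i-y_j\|^2=\theta^2r_{ij}^2$ for some $i\ne j$. Applying $\partial$ gives
$$\langle y_i-y_j,\,v_i-v_j\rangle=\theta r_{ij}^2 .$$
By Cauchy--Schwarz, $\|v_i-v_j\|\ge r_{ij}$, which is impossible for large $t$.

\emph{2. Proof of (iii)$\Rightarrow$(ii) for $\theta\notin E_0$.}
Let $F$ be the set of permanent agents and $c$ their final opinions, so that $z(t)\in Y$. The vector $z(t+1)-A(t)z(t)$ tends to zero and takes finitely many values, so it vanishes for large $t$. By Corollary~\ref{forget}(ii), step 1 applies to a tail of $z$. Since $z$ is periodic, it has no ties at all. Hence $G(x(t))=G(z(t))$ for large $t$.

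\emph{3. A compact family of paths.}
Fix $(F,c,B)$ and put $\lambda=2^{-1/T_B}$. A \emph{$\theta$-path} is a sequence $(y(t),G_t)_{t\ge0}$ such that:
\begin{itemize}
\item $y(t)\in Y$ and $y(t+1)=f_{G_t}(y(t))$;
\item for $i\ne j$, the distance $\|y_i(t)-y_j(t)\|$ is at most $\theta r_{ij}$ if $(i,j)$ is an edge of $G_t$, and at least $\theta r_{ij}$ otherwise;
\item $\|\Theta(t,s)\|\le2\lambda^{t-s}$ for all $s\le t$.
\end{itemize}
Its \emph{word} of length $t$ is $(G_0,\dots,G_{t-1})$. By Lemma~\ref{nest} and Corollary~\ref{forget}(i), a trajectory with spells of length at most $B$ has a tail that is a $\theta$-path for some $(F,c,B)$.

Tails of $\theta$-paths are $\theta$-paths. All three conditions are closed. So if $\theta_k\to\theta>0$, every sequence of $\theta_k$-paths has a subsequence that converges termwise to a $\theta$-path. The maps $f_G$ do not depend on $\theta$. Hence two paths with the same word of length $t$ satisfy
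\begin{equation}\label{close}
\|y(t)-y'(t)\|\le2D\lambda^t,
\end{equation}
even if their parameters differ.

Let $E(F,c,B)$ be the set of $\theta$ for which the margins along some $\theta$-path have lower limit zero. In steps 4 and 5 we show that this set has Hausdorff dimension zero.

\emph{4. Few words.}
Fix $\theta_0\notin E_0$ and $\alpha>0$, and let $M=2^{n^2}$, which bounds the number of digraphs. By step 1, each $\theta_0$-path has, for some $k\ge1$, at most $\alpha k/2$ ties in $[0,k)$. For each $k$ this is an open condition on the path. By compactness there is an $\ell$ such that we can always take $k\le\ell$. Cut a path successively into such pieces. Those that meet $[0,\ell)$ have total length less than $2\ell$. So every $\theta_0$-path has at most $\alpha\ell$ ties in $[0,\ell)$.

Given the starting point $y\in Y$, a word determines the current vector, and this determines the next digraph unless it is a tie. The words of length $\ell$ of $\theta_0$-paths from $y$ thus form a tree with at most $\alpha\ell$ branchings along each branch, each into at most $M$ children. A uniformly random descent reaches each leaf with probability at least $M^{-\alpha\ell}$. Hence there are at most $M^{\alpha\ell}$ such words.

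By the compactness in step 3, every $\theta$-path with $(\theta,y(0))$ close enough to $(\theta_0,y)$ begins with one of these words. Take a finite subcover of $Y$ and a Lebesgue number for it. We obtain $\delta>0$ and an open interval $U\ni\theta_0$ with the following property: the paths with parameter in $U$ that start in any given set of diameter at most $\delta$ have, altogether, at most $M^{\alpha\ell}$ words of length $\ell$.

Let $W(t)$ be the number of words of length $t$ of all paths with parameter in $U$. Once $2D\lambda^t\le\delta$, \eqref{close} gives $W(t+\ell)\le M^{\alpha\ell}W(t)$. Therefore $W(t)=O(M^{\alpha t})$.

\emph{5. The exceptional set.}
Let $\theta\in U\cap E(F,c,B)$, and let $t$ be arbitrary. Passing to a tail, we find a $\theta$-path whose margin at time $t$ is at most $\lambda^t$. For each of the $W(t)$ words fix one reference path $y'$. By \eqref{close}, $\theta$ lies within $(1+4D)\lambda^t/r_{\min}$ of one of the numbers $\|y'_i(t)-y'_j(t)\|/r_{ij}$.

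So $U\cap E(F,c,B)$ is covered by $O(M^{\alpha t})$ intervals of length $O(\lambda^t)$, for every $t$. Its dimension is at most $\alpha\log M/\log(1/\lambda)$. Countably many such intervals $U$ cover the complement of $E_0$, and $\alpha$ is arbitrary. Hence $E(F,c,B)$ has dimension zero. Let $E$ be the union of $E_0$ and the countably many sets $E(F,c,B)$.

\emph{6. Proof of (i)$\Rightarrow$(iv) for $\theta\notin E$.}
A tail of the trajectory is a $\theta$-path whose margins are at least some $\varepsilon>0$. Choose $k\ge1$ with $4D\lambda^k<\varepsilon$. If two times in this tail are preceded by the same $k$ digraphs, then by \eqref{close} the pairwise distances at these times differ by less than $\varepsilon$. The digraphs at the two times then agree. Thus the last $k$ digraphs determine the next one, and the topology is eventually periodic, with some period $P$.

The composition of the maps $f_G$ over a period has a power that is a contraction of $Y$, so it has a unique fixed point. This point generates a $P$-periodic sequence $z$ with $x(t)-z(t)=O(\lambda^t)$. Passing to the limit along residue classes modulo $P$ shows that $z$ has margins at least $\varepsilon$, has the same digraphs as $x$ for large $t$, and satisfies \eqref{system}.

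\emph{7. Almost all initial vectors.}
The trajectory from $y$ with bounds $\theta r$ is $\theta$ times the trajectory from $y/\theta$ with bounds $r$. So, for fixed $r$, the initial vectors for which the equivalence fails meet each ray from the origin in a null set. They form a Borel set: (i)--(iii) are Borel conditions on the sequence $x(t)$, and by step 6, (iv) amounts to (i) together with a positive lower limit of the margins. Integration in polar coordinates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{leader}]
(i) Apply Corollary~\ref{forget}(i) with $B=0$ and with $F$ the set of closed-minded agents. It gives $\rho(\Theta)\le2^{-1/(16K)}\le1-1/(32K)$.

(ii) We use a heavy cluster with satellites, as in the dumbbell of \cite{WH}, and add beads that enlarge the length scale geometrically. Let $b$ be the largest integer with $3(3/2)^b\le\kappa$, and put
\begin{gather*}
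g=(3/2)^b,\qquad q=\lfloor n/8\rfloor,\\
m=n-2-8b-2q,\qquad\delta=1/(m+2).
\end{gather*}
The hypotheses give $n>100$ and $b\le n/32$. Hence $g>2\kappa/9$, $q\ge n/9$ and $\delta\le2/n$.

The vector $z$ and the bounds are symmetric about $0$. At $0$ there are $m$ agents with bound $1/2$. To their right come a satellite at $\delta$, then $b$ beads, then $q$ single agents. Starting from the satellite, consecutive items are separated by gaps, called links, of lengths
$$1,\ 3/2,\ \dots,\ (3/2)^b=g,\ g,\ \dots,\ g.$$
A bead between links of lengths $8u$ and $12u$ consists of four agents at $-2u,-u,0,3u$, relative to its own origin. The two middle agents have bounds $3u$ and $6u$, respectively. The rightmost single agent has bound $g/2$. Every other agent on the right is an endpoint of a link, and its bound is $1+\delta/2$ times the length of that link. All bounds lie in $[3/8,\,1.01g]$, so their ratio is less than $3g\le\kappa$.

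We check that $z$ is an equilibrium. The central agents see each other and both satellites. The right satellite sees the same agents and the agent at $1+\delta$, so its average is $(1+\delta)/(m+3)=\delta$. In units of $u$, the four agents of a bead see, respectively,
\begin{gather*}
\{-10,-2,-1,0,3\},\qquad\{-2,-1,0\},\\
\{-2,-1,0,3\},\qquad\{-2,-1,0,3,15\}.
\end{gather*}
The averages are $-2,-1,0,3$. Each single agent but the last sees itself and one agent at distance $g$ on either side. The two extreme agents, at $\pm L$ say, see only themselves and are the only closed-minded agents. All comparisons with the bounds are strict.

Put $\phi_i=L-|z_i|$. This vanishes at the extremes and is positive elsewhere. If all neighbors of a non-extreme agent $i$ lie on one side of $0$, then $(\Theta\phi)_i=\phi_i$. For the central agents and the satellites, direct computation gives $(\Theta\phi)_i\ge\phi_i-2\delta^2$, while $\phi_i\ge qg\ge2\kappa n/81$. Hence
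$$\Theta\phi\ge(1-\gamma)\phi,\qquad\gamma=324/(\kappa n^3),$$
and $\rho(\Theta)\ge1-\gamma$.

A trajectory that starts close to $z$ stays close and keeps its topology. Its limit is a linear function of $x(0)$, and equals $z$ for $x(0)=z+2\varepsilon\phi$ with $\varepsilon>0$ small. For all $x(0)$ near that vector, the initial deviation from the limit is at least $\varepsilon\phi$ entrywise. At time $t$ it is then at least $\varepsilon(1-\gamma)^t\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{osc}]
Put $\mu=1/403$, $s=1/50$, $o=1/2-\mu$ and $a=1-o-s$. Then $2os=\mu(8+s)$. Define the rational numbers
\begin{gather*}
\bar\xi=\frac{a}{o(1+s/4)}=0.96495\ldots,\\
o_1=\tfrac{21}2(1-\bar\xi)-s=0.348\ldots<o.
\end{gather*}
At each of the points $\pm1$ place the following population, with all sizes multiplied by a common denominator.
\begin{center}
\begin{tabular}{lcc}
type & size & bound\\ \hline
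anchor & $a$ & $0.01$\\
outer & $o-o_1$ & $0.85$\\
outer & $o_1$ & $0.87$\\
inner & $s$ & $0.95$\\
helper & $1/8$ & $1.5$\\
centrist & $27/8$ & $3$
\end{tabular}
\end{center}
The trajectory is symmetric, and we describe its right half. Agents that are not mentioned do not move.

At time $1$ the centrists are at $0$. At time $2$ the helpers are at $1/7$. At time $3$ the helpers are at $0$, where the total size is now $7$, and the agents with bounds $0.87$ and $0.95$ are at $19/21$. At time $4$ all outer agents are at $\xi(4)=1-\frac2{21}(o_1+s)=\bar\xi$. The inner agents, who also see the center, are at $\zeta(4)=\bar\xi/8$.

Suppose that $|\xi-0.965|<0.001$ and $|\zeta-0.12|<0.001$. The anchors then see only each other. The outer agents see the anchors, outer agents and inner agents of their own side. The inner agents see these, the center, and the opposite inner agents. The center sees everybody. The next positions are therefore
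$$\xi^+=a+o\xi+s\zeta,\qquad\zeta^+=\frac{a+o\xi}{8+s}.$$
Using $2os=\mu(8+s)$ and $o+\mu=1/2$, we find
$$o\xi^++2os\zeta^+-a=\tfrac12\,(o\xi+2os\zeta-a).$$
The bracket vanishes at time $4$, by the choice of $\bar\xi$. So from then on
$$\xi=\frac ao-2s\zeta,\qquad\zeta^+=\frac{2a}{8+s}-\mu\zeta .$$
The last recursion has fixed point $0.12002\ldots$, while $\zeta(4)=0.12061\ldots$. Thus the supposed inequalities persist. The deviations of $\xi$ and $\zeta$ from their limits are nonzero and are multiplied by $-\mu$ at every step. The margins along the whole trajectory are bounded away from zero.

Now perturb all initial opinions and bounds slightly and independently. The first digraph is unchanged. Since the two populations have equal size, at time $1$ the centrists sit exactly midway between the two population means, and every other agent sits at the mean of its population. So $x(1)$ is the image of the unperturbed vector under an affine map of $\real$ close to the identity. Averaging commutes with this map, and the margins keep all digraphs unchanged. Hence the same map relates the two trajectories at all later times.
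\end{proof}

\end{document}
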